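# Shrinkage Estimation with Unknown Noise Level under Markovian Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tweedie's formula multiplies the score of the data by the noise variance. The score can be learned quickly, but noise is hard to tell apart from many small effects, and under independence its variance can be estimated only at a logarithmic rate. We ask whether Markovian dependence among the effects removes this obstacle, and how much dependence is needed. We work in the two-state hidden Markov model of Gang, Mukherjee and Sun, with a point null and a nonparametric alternative. If the non-null proportion is at most $\varepsilon$, and the absolute autocorrelation of the states is at least $\lambda_0$ and bounded away from one, the minimax rate for the variance is
$$n^{-1/2}+\varepsilon\min\{(n\varepsilon^2\lambda_0^2)^{-1/6},\ 1/\log(e+n\varepsilon^2)\}.$$
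Outside the very sparse regime, the minimax regret of shrinkage is the square of this rate. Any fixed amount of dependence thus lowers the regret from $(\log n)^{-2}$ to $n^{-1/3}$, and to $n^{-1/2}$ if the transition matrix is known. The optimal variance estimator uses four cosine averages.

## 1 Introduction

Nonparametric shrinkage is attractive because it needs almost no knowledge of the effects being estimated. By Tweedie's formula, the posterior mean is determined by the density of the data and the noise variance (Efron, 2011). When the variance is known and the effects are independent, the Bayes rule can be mimicked with nearly parametric regret (Jiang and Zhang, 2009; Chen and Wu, 2026).

Knowing the variance is a strong requirement, even if most effects are exactly zero. With a fraction $\varepsilon$ of nonzero effects, the optimal error for the variance is of order $n^{-1/2}+\varepsilon/\log(e+n\varepsilon^2)$; see Jin and Cai (2007), Cai and Jin (2010), Comminges et al. (2021) and Kotekal and Gao (2024). Correlated noise has been considered by Wang et al. (2024) for variance estimation and by Han and Zhang (2026) for empirical Bayes.

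Gang, Mukherjee and Sun (2020) place the dependence in the effects, which switch between a null and a non-null state according to a hidden Markov model (HMM). Their theory assumes a known variance, and they name the unknown case as a direction for new algorithms. In two of their applications the variance is read off a quiet stretch of data chosen by inspection. This practice suggests a question. *If the quiet stretches are too short to be seen, does the dependence still reveal the noise level?*

That dependence can restore identifiability is known, both for finite-state HMMs (Gassiat, Cleynen and Robin, 2016) and for translation models with unknown noise (Gassiat and Rousseau, 2016; Gassiat, Le Corff and Lehéricy, 2020). The closest quantitative work is that of Abraham, Gassiat and Naulet (2021, 2023) on two-state HMMs near independence. For general emission densities, their bounds deteriorate as the two densities merge, and require $n\lambda^4\to\infty$, where $\lambda$ is the autocorrelation of the states. We know of no minimax result for the noise level, or for shrinkage without it, in this model.

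We determine both minimax rates up to constants, with no separation between the states. For a fixed non-null proportion, dependence starts to help once $n\lambda^2$ exceeds $(\log n)^6$. The idea is that lag-one covariances identify a line of densities through the null density, and a convexity inequality locates the null on that line.

Section 2 sets up the problem and explains the identification. Section 3 constructs the estimator, Section 4 states its properties, and Section 5 discusses limitations. Proofs are in the Supplement.

## 2 Shrinkage in a hidden Markov model with unknown variance

### 2.1 Model and notations

Let $\theta_1,\dots,\theta_n$ be a stationary Markov chain on $\{0,1\}$ with transition matrix $\mathcal A=(a_{jk})$, where $0<a_{jk}<1$. Write $\psi=P(\theta_i=1)$ and $\lambda=a_{00}+a_{11}-1$, so that $a_{01}=\psi(1-\lambda)$ and $a_{11}=\psi+\lambda(1-\psi)$. Given the states, the effects are independent, with $\mu_i=0$ if $\theta_i=0$ and $\mu_i\sim g$ if $\theta_i=1$. We observe
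$$X_i=\mu_i+\sigma Z_i,\qquad i=1,\dots,n,$$
where the $Z_i$ are i.i.d. $N(0,1)$ and independent of the states and effects. All of $\Lambda=(\sigma^2,\psi,\lambda,g)$ is unknown.

We write $\gamma_u$ for the $N(0,u)$ density and $\phi=\gamma_1$. The emission densities are $f_0=\gamma_{\sigma^2}$ and $f_1=f_0*g$, and $p_\Lambda$ is the density of $\boldsymbol X=(X_1,\dots,X_n)$.

### 2.2 Oracle estimator and regret

Our benchmark is the Bayes rule that knows $\Lambda$, which is the weaker of the two oracles of Gang et al. (2020). By Tweedie's formula it equals
$$\boldsymbol\mu^{\sf Bayes}=\boldsymbol X+\sigma^2\nabla\log p_\Lambda(\boldsymbol X).\tag{1}$$
The regret of an estimator is its excess mean squared error per coordinate:
$$\mathrm{Reg}(\tilde{\boldsymbol\mu},\Lambda)=n^{-1}E\|\tilde{\boldsymbol\mu}-\boldsymbol\mu\|^2-n^{-1}E\|\boldsymbol\mu^{\sf Bayes}-\boldsymbol\mu\|^2=n^{-1}E\|\tilde{\boldsymbol\mu}-\boldsymbol\mu^{\sf Bayes}\|^2 .$$

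### 2.3 The noise level under independence

Put $H(t)=\int(1-\cos t\mu)\,dg(\mu)$. Then
$$E\cos(tX_1)=e^{-\sigma^2t^2/2}\{1-\psi H(t)\}.\tag{2}$$
Methods based on the marginal law treat $\psi H(t)$ as a bias. They take $t$ as large as sampling error permits, which leads to the logarithmic rate.

### 2.4 The noise level under HMM dependence

With dependence, two fixed frequencies suffice. For $j=1,2$ let
$$m_j=E\cos(jX_1),\qquad c_j=\mathrm{Cov}\{\cos X_1,\cos(jX_2)\}.$$
Define
$$a=e^{-\sigma^2/2},\qquad \Delta=\psi aH(1),\qquad \rho=a^3\frac{H(2)}{H(1)},\qquad \kappa=\frac{\lambda(1-\psi)}{\psi}\Delta^2,$$
with $\rho=0$ if $H(1)=0$.

**Lemma 1.** *With $\vartheta=(a,\Delta,\rho,\kappa)$,*
$$(m_1,m_2,c_1,c_2)=M(\vartheta):=(a-\Delta,\ a^4-\rho\Delta,\ \kappa,\ \rho\kappa),\qquad 4a^3-\rho\ge 2a^2\Delta/\psi .$$
*If $c_1\neq0$, then $a$ is the largest real root of $x^4-m_2-(c_2/c_1)(x-m_1)$.*

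*Proof.* The formulas follow from $E\{\cos(jX_i)\mid\theta_i\}=a^{j^2}\{1-\theta_iH(j)\}$ and $\mathrm{Cov}(\theta_1,\theta_2)=\lambda\psi(1-\psi)$. The inequality is the case $t=1$ of
$$4H(t)-H(2t)=2\int(1-\cos t\mu)^2dg(\mu)\ge 2H(t)^2.\tag{3}$$
The quartic is convex, vanishes at $a$, and has slope $4a^3-\rho>0$ there. ∎

## 3 Data-driven estimator

We estimate the two factors in (1) separately. The procedure takes as inputs the bounds $\psi\le\varepsilon\le1/2$, $\lambda_0\le|\lambda|\le\bar\lambda<1$ and $|\mu_i|\le S_n$. For definiteness we take $1\le\sigma^2\le2$.

### 3.1 Estimating the variance

Let $\hat M=(\hat m_1,\hat m_2,\hat c_1,\hat c_2)$, where
$$\hat m_j=\frac1n\sum_{i=1}^n\cos(jX_i),\qquad \hat c_j=\frac1{n-1}\sum_{i=1}^{n-1}\cos(X_i)\cos(jX_{i+1})-\hat m_1\hat m_j .$$
The ratio $\hat c_2/\hat c_1$ is unstable when the effects are weak, so we fit $M(\vartheta)$ under constraints. Define the compact sets
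$$\Theta=\{\vartheta:\ e^{-1}\le a\le e^{-1/2},\ 0\le\Delta\le1,\ 0\le\rho\le4a^3,\ |\kappa|\le1\},$$
$$\Theta(\varepsilon,\lambda_0)=\{\vartheta\in\Theta:\ 4a^3-\rho\ge2a^2\Delta/\varepsilon,\ \ |\kappa|\ge\lambda_0\Delta^2/(2\varepsilon)\}.$$
By Lemma 1 the true $\vartheta$ lies in $\Theta(\psi,|\lambda|)\subset\Theta(\varepsilon,\lambda_0)$. Let $\hat\vartheta$ minimize $\|M(\vartheta)-\hat M\|_\infty$ over $\Theta(\varepsilon,\lambda_0)$, and put $\hat\sigma^2_{\sf D}=-2\log\hat a$.

For very weak dependence we use a variant of the estimator of Jin and Cai (2007). With $t_n^2=\log(e+n\varepsilon^2)/16$, let $\hat\sigma^2_{\sf I}$ be the projection onto $[1,2]$ of
$$\min_{t\in\{t_n,2t_n\}}\ -\frac2{t^2}\log\Big\{\frac1n\sum_{i=1}^n\cos(tX_i)\Big\}_+ .$$

### 3.2 Estimating the score

We use score matching (Hyvärinen, 2005), which does not require $\sigma$. Ghosh et al. (2025) study its use in empirical Bayes with independent data.

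Let $L=\lceil4\log n/\log(1/\bar\lambda)\rceil$ and $Y_i=(X_{i-L},\dots,X_{i+L})$. Let $q_\Lambda$ be the density of $Y_i$, let $\partial$ denote differentiation in its middle coordinate, and put $s_\Lambda=\partial\log q_\Lambda$. Among parameters obeying the input bounds, take a smallest set $\mathcal N$ whose densities approximate every such $q_\Lambda$ within $n^{-3}$ in $L_1$. Choose
$$\hat\Lambda\in\operatorname*{argmin}_{\Lambda'\in\mathcal N}\ \sum_{L<i\le n-L}\{s_{\Lambda'}^2+2\partial s_{\Lambda'}\}(Y_i).$$
Set $\hat s_i=s_{\hat\Lambda}(Y_i)$ for $L<i\le n-L$, and $\hat s_i=0$ otherwise.

**Algorithm 1** (HMM–Tweedie estimator with unknown variance)

1. If $n\varepsilon^2\lambda_0^2\ge\log^6(e+n\varepsilon^2)$, put $\hat\sigma^2=\hat\sigma^2_{\sf D}$. Otherwise put $\hat\sigma^2=\hat\sigma^2_{\sf I}$.
2. Compute $\hat{\boldsymbol s}$.
3. Report $\hat{\boldsymbol\mu}=\boldsymbol X+\hat\sigma^2\hat{\boldsymbol s}$.

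## 4 Asymptotic properties of the proposed estimator

**Assumption A1.** We have $1\le\sigma^2\le2$, $\psi\le\varepsilon$ and $\lambda_0\le|\lambda|\le\bar\lambda$. Here $\bar\lambda\in(0,1)$ is fixed, while $\varepsilon\in(0,1/2]$ and $\lambda_0\in[0,\bar\lambda]$ may depend on $n$.

**Assumption A2.** The prior $g$ is supported on $[-S_n,S_n]$, where $\sqrt{\log n}\le S_n=n^{o(1)}$.

The bounds $\psi\le1/2$ and $S_n=n^{o(1)}$ correspond to conditions in Gang et al. (2020). Let $\mathcal P_n$ be the set of all $\Lambda$ satisfying A1 and A2. Constants $c,C>0$ depend only on $\bar\lambda$, and $n$ is taken sufficiently large.

The first lemma is a stable form of Lemma 1. Only the parameter with the smaller variance has to satisfy the sparsity and dependence constraints.

**Lemma 2.** *Let $\vartheta\in\Theta(\varepsilon,\lambda_0)$ and $\vartheta'\in\Theta$ satisfy $a'\le a$ and $\|M(\vartheta)-M(\vartheta')\|_\infty\le\eta$. Then*
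$$a-a'\le\eta+\min\Big\{\Delta,\ \frac{C\eta\varepsilon^2}{\lambda_0\Delta^2}\Big\}\le\eta+C\Big(\frac{\eta\varepsilon^2}{\lambda_0}\Big)^{1/3},$$
*where a fraction with zero denominator is read as $+\infty$.*

The score is much easier to learn than the variance.

**Lemma 3.** $\ \sup_{\Lambda\in\mathcal P_n}n^{-1}E\|\hat{\boldsymbol s}-\nabla\log p_\Lambda(\boldsymbol X)\|^2\le n^{-1+o(1)}$.

Our main results involve the rate
$$r_n=\frac1{\sqrt n}+\varepsilon\min\Big\{(n\varepsilon^2\lambda_0^2)^{-1/6},\ \frac1{\log(e+n\varepsilon^2)}\Big\}.\tag{4}$$

**Theorem 1.** *Under A1 and A2,*
$$c\,r_n^2\le\inf_{\tilde\sigma^2}\sup_{\mathcal P_n}E(\tilde\sigma^2-\sigma^2)^2\le\sup_{\mathcal P_n}\{E(\hat\sigma^2-\sigma^2)^4\}^{1/2}\le C\,r_n^2 .$$
*The upper bound holds without A2. The lower bound holds even if it is known that $\lambda=\lambda_0$.*

**Theorem 2.** *Suppose in addition that $\varepsilon\ge n^{-\beta}$ for a fixed $\beta<1/2$. Then*
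$$c\,r_n^2\le\inf_{\tilde{\boldsymbol\mu}}\sup_{\mathcal P_n}\mathrm{Reg}(\tilde{\boldsymbol\mu},\Lambda)\le\sup_{\mathcal P_n}\mathrm{Reg}(\hat{\boldsymbol\mu},\Lambda)\le C\,r_n^2 .$$

Knowing $\lambda$ alone does not improve the rate, but knowing the whole transition matrix does.

**Theorem 3.** *Restrict $\mathcal P_n$ to one known matrix $\mathcal A$ with $\psi=\varepsilon$ and $|\lambda|=\lambda_0$. Then the minimax risks in Theorems 1 and 2 are of order $r_n^2$ with the exponent $-1/6$ in (4) replaced by $-1/4$.*

**Remark.** At $\lambda_0=0$, (4) is the known rate for sparse vectors. In the least favorable pair of models, the effects have size $\sqrt v$ and the variances differ by order $\varepsilon v$. The marginal laws are almost equal. The lag-one covariances have order $\lambda\varepsilon v^2$, and by adjusting $\psi$ they can be matched up to order $\lambda\varepsilon v^3$. Equating these two orders to $n^{-1/2}$ gives the exponents $1/4$ and $1/6$. The exponent $1/6$ also occurs for parametric two-component mixtures (Heinrich and Kahn, 2018).

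The polynomial rate can be reached in probability without knowing $\varepsilon$ or $\lambda_0$. In the spirit of one-sided inference (Donoho, 1988), take the largest variance compatible with the four statistics:
$$\bar\sigma^2_x=\max\{-2\log a':\ \vartheta'\in\Theta,\ \|M(\vartheta')-\hat M\|_\infty\le x/\sqrt n\},$$
with $\bar\sigma_x^2=2$ if the set is empty.

**Corollary 1.** *Under A1, for every $g$ and $x>0$, with probability at least $1-Ce^{-cx^2}$,*
$$0\le\bar\sigma_x^2-\sigma^2\le\frac{Cx}{\sqrt n}+C\min\Big\{\psi H(1),\ \frac{x}{\sqrt n\,|\lambda|H(1)^2}\Big\}.$$

The minimum never exceeds $x^{1/3}\psi(n\psi^2\lambda^2)^{-1/6}$. For a fixed model with $\lambda\ne0$ and $H(1)>0$, the error is of order $n^{-1/2}$.

## 5 Discussion

When the noise level is unknown, dependence changes the rate at which the Bayes rule can be learned. Very little is needed: for fixed $\varepsilon$ and $\lambda_0=n^{-\alpha}$ with $0<\alpha<1/2$, the minimax regret is of order $n^{-(1-2\alpha)/3}$.

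Our constants depend on $\bar\lambda$, so the results do not describe chains with $|\lambda|\to1$. We have also taken the null location as known. The variance estimator needs one pass through the data and a four-dimensional optimization. The score estimator searches a large net and is meant only to establish the rate, and we have not studied numerical performance.

## Supplement

We begin with a concentration bound. Changing $\theta_i$ changes the conditional law of $\theta_{i+k}$ by $|\lambda|^k$ in total variation. Hence, for $|F|\le1$, the Doob martingale of $\sum_iF(X_i,X_{i+1})$ with respect to $(\theta_j,X_j)_{j\le i}$ has increments bounded by $C$. Azuma's inequality gives
$$P\Big\{\Big|\frac1{n-1}\sum_{i<n}F(X_i,X_{i+1})-EF\Big|>\frac x{\sqrt n}\Big\}\le2e^{-cx^2}.\tag{5}$$
The same holds for averages of $F(X_i)$. In particular, $P\{\|\hat M-M(\vartheta)\|_\infty>x/\sqrt n\}\le Ce^{-cx^2}$.

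### Proof of Lemma 2

Put $t=a-a'$. The first coordinate of $M$ gives $|\Delta-\Delta'-t|\le\eta$, so $t\le\Delta+\eta$. For the other bound we may assume $t>\eta$ and $\lambda_0>0$. Then $0\le\Delta'<\Delta$.

On $\Theta$ we have $\rho,\rho'\le4e^{-3/2}<1$. The last two coordinates of $M$ therefore give $|\rho-\rho'||\kappa|\le2\eta$. The constraints imply $\Delta\le2\varepsilon$, so
$$T:=|\rho-\rho'|\Delta+2\eta\le\frac{4\eta\varepsilon}{\lambda_0\Delta}+2\eta\le\frac{8\eta\varepsilon}{\lambda_0\Delta}.$$
Now write $\rho\Delta-\rho'\Delta'$ in two ways:
$$\rho\Delta-\rho'\Delta'=\rho'(\Delta-\Delta')+(\rho-\rho')\Delta=\rho(\Delta-\Delta')+(\rho-\rho')\Delta'.$$
The second coordinate of $M$ then yields both
$$a^4-a'^4-\rho't\le T\qquad\text{and}\qquad a^4-a'^4-\rho t\le T.$$
Since $a^4-a'^4\ge4a'^3t+6a'^2t^2$ and $\rho'\le4a'^3$, the first inequality gives $t^2\le CT$. Since $a^4-a'^4\ge4a^3t-6a^2t^2$, the second gives
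$$2a^2t\Delta/\varepsilon\le(4a^3-\rho)t\le T+6a^2t^2\le CT.$$
Thus $t\le C\eta\varepsilon^2/(\lambda_0\Delta^2)$. The last claim follows from $\min(\Delta,K/\Delta^2)\le K^{1/3}$. ∎

### Proof of Corollary 1

With the stated probability, the true $\vartheta$ is feasible in the definition of $\bar\sigma_x^2$, so the maximizer has $a'\le a$. Apply Lemma 2 with $(\psi,|\lambda|)$ in place of $(\varepsilon,\lambda_0)$, with $\eta=2x/\sqrt n$ and $\Delta=\psi aH(1)$. ∎

### Proof of Theorem 1: upper bound

Both $\vartheta$ and $\hat\vartheta$ lie in $\Theta(\varepsilon,\lambda_0)$, and their images under $M$ differ by at most $\eta=2\|\hat M-M(\vartheta)\|_\infty$. Lemma 2 applies whichever of $a$ and $\hat a$ is larger. With (5) it gives
$$\{E(\hat\sigma_{\sf D}^2-\sigma^2)^4\}^{1/4}\le Cn^{-1/2}+C\varepsilon(n\varepsilon^2\lambda_0^2)^{-1/6}.$$

For $\hat\sigma^2_{\sf I}$, let
$$\delta=\max_{t\in\{t_n,2t_n\}}e^{\sigma^2t^2/2}\Big|\frac1n\sum_i\cos(tX_i)-E\cos(tX_1)\Big|.$$
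By (2), both terms in the minimum defining $\hat\sigma^2_{\sf I}$ are at least $\sigma^2-2\delta/t_n^2$. By (3), one of $H(t_n)$ and $H(2t_n)$ is at most $3/2$. At that frequency $1-\psi H\ge1/4$, so the corresponding term is at most $\sigma^2+C(\varepsilon+\delta)/t_n^2$ when $\delta\le1/8$. When $\delta>1/8$, the error is at most $1<8\delta$. As $t_n^2\ge1/16$, in all cases
$$|\hat\sigma^2_{\sf I}-\sigma^2|\le C(\varepsilon/t_n^2+\delta).$$
Finally, (5) gives
$$(E\delta^4)^{1/4}\le\frac{Ce^{4t_n^2}}{\sqrt n}=\frac{C(e+n\varepsilon^2)^{1/4}}{\sqrt n}\le\frac C{\sqrt n}+\frac{C\varepsilon}{\log(e+n\varepsilon^2)}.$$
Algorithm 1 selects the estimator with the smaller bound. ∎

### Proof of Theorem 1: lower bound

We use Le Cam's two-point method. If two members of $\mathcal P_n$ have laws within total variation $1/2$ and variances differing by $\tau$, the minimax risk is at least $c\tau^2$. Taking $g=\delta_0$ and $\sigma^2\in\{1,1+n^{-1/2}\}$ gives the first term of (4).

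For the second term, put
$$v=c_*\min\{(n\varepsilon^2\lambda_0^2)^{-1/6},\ 1/\log(e+n\varepsilon^2)\},\qquad \tau=c_0\varepsilon v.$$
The small constant $c_0$ is fixed in Step 1, and $c_*$ is chosen last. Since $v\le c_*$, we may take $v$ as small as needed. In this proof $\|F\|_p$ denotes the norm of $F/\phi$ in $L_p(\phi)$.

**Step 1: two priors.** Matching characteristic functions near the origin follows Cai and Jin (2010). We add a Gaussian window so that the effects have light tails.

Fix a real, even Schwartz function $K$ whose Fourier transform $\widehat K$ equals $1$ on $[-1,1]$. Define
$$k(\mu)=v^{-1/2}K(\mu/\sqrt v)e^{-20\mu^2},\qquad w(\mu)\propto v^{-1/2}(1+|\mu|/\sqrt v)^{-6}e^{-10\mu^2},$$
where $w$ is a probability density. Its normalizing constant is of order one, and $|k''|\le Cw/v$.

The density $w$ is even, decreases in $|\mu|$, and varies by a bounded factor on $[-2\sqrt v,2\sqrt v]$. Hence $w*\gamma_u\ge cw$ for $u\le v$, and so $w*\gamma_u\le Cw*\gamma_\tau$ for $u\le\tau$. It follows that
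$$\nu:=k*\gamma_\tau-k=\frac12\int_0^\tau k''*\gamma_u\,du$$
satisfies $\int\nu=0$ and $|\nu|\le Cc_0\varepsilon\,w*\gamma_\tau$. For small $c_0$, the measures
$$G=(1-\tfrac\varepsilon4)(\delta_0+\nu)+\tfrac\varepsilon4\,w*\gamma_\tau,\qquad G'=(1-\tfrac\varepsilon4)\delta_0+\tfrac\varepsilon4\,w$$
are therefore symmetric probability measures, each with mass $\varepsilon/4$ away from zero. Away from zero, $G$ is at most $(\varepsilon/2)w*\gamma_\tau$. Using $8(\mu+z)^2\le10\mu^2+40z^2$, we get
$$\int_{\mu\ne0}e^{8\mu^2}d(G+G')\le C\varepsilon,\qquad\int\mu^4e^{8\mu^2}d(G+G')\le C\varepsilon v^2.\tag{6}$$

With $Z\sim N(0,1)$ we have $\widehat k(t)=E\widehat K\{\sqrt v(t+\sqrt{40}Z)\}$, so
$$|1-\widehat k(t)|\le C\,P(|t+\sqrt{40}Z|>v^{-1/2}).\tag{7}$$
Let $V$ and $V'$ be the second moments of $G$ and $G'$. Then $V'\asymp\varepsilon v$ and
$$V-V'=\tau\{\varepsilon/4+(1-\varepsilon/4)\widehat k(0)\}\in[0,2\tau].$$
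Reducing $c_0$ if necessary, $1\le V/V'\le2$.

**Step 2: two HMMs.** Both chains have $\lambda=\lambda_0$. The first model has variance $1$ and $\psi=\varepsilon$. The second has variance $1+\tau$ and non-null probability $\psi'$ given by
$$\frac{\psi'}{1-\psi'}=\Big(\frac{V'}V\Big)^2\frac{\psi}{1-\psi}.$$
Then $\varepsilon/4\le\psi'\le\varepsilon$. Hence there are probability measures $g,g'$ with $G=(1-\psi)\delta_0+\psi g$ and $G'=(1-\psi')\delta_0+\psi'g'$, and we take them as the non-null priors. The number $b=V'\psi/(V\psi')$ satisfies
$$b^2\psi'(1-\psi')=\psi(1-\psi),\qquad 1\le b\le2.\tag{8}$$

The differences between the two emission densities in these models are
$$D=(G-\delta_0)*\phi/\psi,\qquad D'=(G'-\delta_0)*\gamma_{1+\tau}/\psi'.$$
Note that $\|\phi(\cdot-\mu)\|_{16}=e^{7.5\mu^2}$. The same Gaussian integral shows that, for small $\tau$,
$$\|\gamma_u^{(j)}(\cdot-\mu)\|_{16}\le Ce^{8\mu^2},\qquad 1\le u\le1+\tau,\quad 0\le j\le4.$$
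By symmetry, Taylor's formula and (6), $D$ and $D'$ are within $Cv^2$ of $V\phi''/(2\psi)$ and $V'\phi''/(2\psi')$ in this norm. Therefore
$$\|D\|_8+\|D'\|_8\le Cv,\qquad\|D'-bD\|_8\le Cv^2.\tag{9}$$

The marginal densities $G*\phi$ and $G'*\gamma_{1+\tau}$ differ by
$$R=(1-\varepsilon/4)(\delta_0-k)*(\phi-\gamma_{1+\tau}).$$
The heat equation and the derivative bound give $\|R\|_{16}\le C\tau$. Fourier inversion and (7) give $\sup|R|\le C\tau e^{-c/v}$. By Hölder's inequality, for any $y>0$,
$$\|R\|_8\le\sup|R|/\phi(y)+\|R\|_{16}\,P(|Z|>y)^{1/16}.$$
Taking $y$ to be a small multiple of $v^{-1/2}$ yields
$$\|R\|_8\le C\tau e^{-c/v}.\tag{10}$$

**Step 3: comparing the filters.** In the first model, let $\pi_i=\psi+u_i$ be the probability of $\theta_i=1$ given $X_1,\dots,X_{i-1}$. The predictive density of $X_i$ is $p_i=G*\phi+u_iD$. Bayes' formula gives $u_1=0$ and
$$u_{i+1}=\lambda\Big\{u_i+\pi_i(1-\pi_i)\frac{D(X_i)}{p_i(X_i)}\Big\}.\tag{11}$$
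Define $\pi_i',u_i',p_i'$ in the same way from the second model. Both $\pi_i$ and $\pi_i'$ are at most $(1+\bar\lambda)/2$, so $p_i,p_i'\ge c\phi$. Also $\|p_i\|_2\le C$.

Expectations below are under the first model, and $|W|_2=(EW^2)^{1/2}$. By Cauchy–Schwarz, for any function $F$,
$$E\{F(X_i)^2\mid X_1,\dots,X_{i-1}\}\le C\Big(\int F^4\phi\Big)^{1/2}.\tag{12}$$
From (9), (11) and (12),
$$|u_{i+1}|_2\le|\lambda|\{|u_i|_2+Cv(\varepsilon+|u_i|_2)\},$$
and likewise for $u_i'$. For small $v$ this recursion is a contraction, so
$$|u_i|_2+|u_i'|_2\le C|\lambda|\varepsilon v.\tag{13}$$

The filters agree to one more order after rescaling. Put $z_i=u_i-bu_i'$. By (8) and (11), $z_{i+1}=\lambda(z_i+\xi_i)$, where, with all functions evaluated at $X_i$,
$$\xi_i=\psi(1-\psi)\Big\{\frac D{p_i}-\frac{D'}{bp_i'}\Big\}+O\Big(\frac{|u_iD|+|u_i'D'|}\phi\Big).$$
Since $|p_i-p_i'|\le|R|+|D|+|D'|$, the expression in braces is bounded in absolute value by
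$$C\frac{|D'-bD|}\phi+C\frac{|D|(|R|+|D|+|D'|)}{\phi^2}.$$
By (9) and (10), this function has $L_4(\phi)$ norm at most $Cv^2$. Thus (12) and (13) give $|\xi_i|_2\le C\varepsilon v^2$, and hence $|z_i|_2\le C|\lambda|\varepsilon v^2$.

**Step 4: conclusion.** We have $p_i-p_i'=R+z_iD-u_i'(D'-bD)$. Apply the chain rule for the Kullback–Leibler divergence, and bound each term by the $\chi^2$ divergence:
$$\mathrm{KL}\le\sum_{i=1}^nE\int\frac{(p_i-p_i')^2}{p_i'}\le Cn\varepsilon^2\big(e^{-c/v}+\lambda_0^2v^6\big).\tag{14}$$
For small $c_*$ this is at most $1/8$, so the total variation distance is at most $1/4$.

By (6), $g$ and $g'$ put mass $O(n^{-8})$ outside $[-\sqrt{\log n},\sqrt{\log n}]$. Moving that mass to zero puts both models in $\mathcal P_n$ and changes their laws by $O(n^{-7})$. The variances differ by $c_0\varepsilon v$, which proves the bound. ∎

### Proof of Lemma 3

Write $S=S_n$ and $B=2S+\log n$. Index a window $Y$ by $-L,\dots,L$. As a function of $x_0$, each $q_{\Lambda'}$ is a multiple of a normal mixture with means in $[-S,S]$. The derivatives of its score are given by posterior cumulants, so
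$$|s_{\Lambda'}|\le|x_0|+S,\qquad|\partial^js_{\Lambda'}|\le C_jS^{j+1}\quad(j\ge1).\tag{15}$$
The event $|X_0|>S+\log n$ has probability smaller than any power of $n$.

**Step 1: a window suffices.** The posterior mean of $\mu_0$ is the posterior probability of $\theta_0=1$ times a function of $X_0$ bounded by $S$. Given $Y$, $\theta_{-L}$ and $\theta_L$, the state $\theta_0$ is independent of the data outside the window. Given $Y$ and $\theta_0$, the two endpoint states are independent. Subadditivity of total variation for product measures therefore gives
$$E\big|P(\theta_0=1\mid\boldsymbol X)-P(\theta_0=1\mid Y)\big|\le2\sum_{j=\pm L}E|\mathrm{Cov}(\theta_0,\theta_j\mid Y)|.$$

Let $J$ be the $2\times2$ matrix of joint densities of $(\theta_0,\theta_L,Y)$, so that $\mathrm{Cov}(\theta_0,\theta_L\mid Y)=\det J/q_\Lambda^2$. Let $\alpha_j$ be the joint density of $\theta_0=j$ and $X_{-L},\dots,X_0$. Since $\det\mathcal A=\lambda$,
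$$\det J=\alpha_0\alpha_1\lambda^L\prod_{i=1}^Lf_0(x_i)f_1(x_i).$$
Consequently
$$E|\mathrm{Cov}|\le E|\mathrm{Cov}|^{1/2}=\int|\det J|^{1/2}\le|\lambda|^{L/2}\le n^{-2}.$$
The case $j=-L$ follows by reversibility. So the window score and the full score differ by at most $4S^2n^{-2}$ in mean square. Each coordinate of the full score has second moment at most $1$, so the $2L$ boundary indices cost at most $2L/n$.

**Step 2: the net.** Every $f_1$ satisfies $|f_1^{(j)}|\le j!$ and has negligible mass outside $[-B,B]$. On each unit interval it is within $n^{-5}$ of a Taylor polynomial of degree $C\log n$. Round the coefficients of these polynomials, as well as $\sigma^2$, $\psi$ and $\lambda$. Errors in $L_1$ add over the $2L+1$ coordinates, so
$$\log|\mathcal N|\le CB(\log n)^2=n^{o(1)}.$$

For $\Lambda'\in\mathcal N$ put $h=s_{\Lambda'}-s_\Lambda$ and $d^2=Eh(Y)^2$. Integration by parts, Cauchy–Schwarz and (15) give
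$$d^2=\int(q_\Lambda-q_{\Lambda'})(hs_{\Lambda'}+\partial h)\le CS^2\Big(\int|q_\Lambda-q_{\Lambda'}|\Big)^{1/2}.$$
Hence some element of $\mathcal N$ has $d^2\le1/n$.

**Step 3: a variance bound.** We adapt the recursion on derivatives in Jiang and Zhang (2009). Put $A_j=\{E(\partial^jh)^2\}^{1/2}+1/n$. For each fixed $j\ge1$, the identity
$$E(\partial^jh)^2=-E\{\partial^{j-1}h\,(\partial^{j+1}h+s_\Lambda\partial^jh)\}$$
and (15) give $A_j^2\le CA_{j-1}(A_{j+1}+BA_j)$ for large $n$. The ratios $Q_j=A_j/A_{j-1}$ thus satisfy $Q_j\le C(Q_{j+1}+B)$.

For fixed $m$ we have $Q_1\cdots Q_m\le C_mS^{m+1}n$. So one of these ratios is at most $C_mS^2n^{1/m}$, and $Q_1\le C_m(B+S^2n^{1/m})$. As $m$ is arbitrary, $Q_1\le n^{o(1)}$ uniformly.

The excess score-matching loss of $\Lambda'$ over $\Lambda$ is $\ell=h(s_\Lambda+s_{\Lambda'})+2\partial h$. Integration by parts gives $E\ell=d^2$, and the bound on $Q_1$ gives
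$$E\ell^2+Eh^4\le n^{o(1)}(d^2+n^{-2}).$$

**Step 4: concentration.** Divide the indices into residue classes modulo $4L$. Within a class, the joint law of the windows is within $n|\lambda|^{2L}\le n^{-7}$ of a product law. After truncation to $|X_i|\le S+\log n$, which has negligible effect, $|\ell|$ and $h^2$ are at most $n^{o(1)}$.

Apply Bernstein's inequality in each class, with a union bound over the classes and over $\mathcal N$. With probability $1-O(n^{-2})$, simultaneously over $\mathcal N$, the sample averages of $\ell$ and of $h^2$ differ from $d^2$ by at most
$$n^{o(1)}(d/\sqrt n+1/n)\le d^2/2+n^{-1+o(1)}.$$
Comparing $\hat\Lambda$ with the element found in Step 2 shows that its value of $d^2$ is at most $n^{-1+o(1)}$. The same then holds for its sample average of $h^2$. By (15) and Cauchy–Schwarz, the exceptional event contributes $O(S^2/n)$ to the expectation. Together with Step 1, this proves the lemma. ∎

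### Proof of Theorem 2

The condition on $\varepsilon$ implies $r_n^2\ge n^{-1+\zeta}$ for some fixed $\zeta>0$. Terms of order $n^{-1+o(1)}$ are therefore negligible.

For the upper bound, write $\boldsymbol s=\nabla\log p_\Lambda(\boldsymbol X)$. By (1),
$$\hat{\boldsymbol\mu}-\boldsymbol\mu^{\sf Bayes}=(\hat\sigma^2-\sigma^2)\boldsymbol s+\hat\sigma^2(\hat{\boldsymbol s}-\boldsymbol s).$$
Since $s_i=-E(Z_i\mid\boldsymbol X)/\sigma$, we have $Es_i^4\le3$. Cauchy–Schwarz, Theorem 1 and Lemma 3 bound the regret by $Cr_n^2+n^{-1+o(1)}$.

For the lower bound, we extract a variance estimator from any $\tilde{\boldsymbol\mu}$. Let $\tilde\sigma^2$ be the projection onto $[1,2]$ of
$$\frac{\sum_i(X_i-\tilde\mu_i)\tanh X_i}{\sum_i\operatorname{sech}^2X_i}.$$
Consider
$$N=\frac1n\sum_i\{(X_i-\mu_i)\tanh X_i-\sigma^2\operatorname{sech}^2X_i\}.$$
Given $\boldsymbol\mu$, the summands are independent, and they are centered by Stein's identity. So $EN^2\le C/n$. Taking the conditional expectation of $N$ given $\boldsymbol X$ replaces $\boldsymbol\mu$ by $\boldsymbol\mu^{\sf Bayes}$. Hence
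$$|\tilde\sigma^2-\sigma^2|\cdot\frac1n\sum_i\operatorname{sech}^2X_i\le|E(N\mid\boldsymbol X)|+n^{-1/2}\|\tilde{\boldsymbol\mu}-\boldsymbol\mu^{\sf Bayes}\|.$$
Because $\psi\le1/2$ and $\sigma^2\le2$, the average on the left has mean bounded away from zero. By (5) it exceeds a positive constant outside an event of exponentially small probability. Therefore
$$E(\tilde\sigma^2-\sigma^2)^2\le C\{\mathrm{Reg}(\tilde{\boldsymbol\mu},\Lambda)+1/n\},$$
and Theorem 1 completes the proof. ∎

### Proof of Theorem 3

When $\mathcal A$ is known and $\lambda\neq0$, let $\hat a$ be the projection onto $[e^{-1},e^{-1/2}]$ of
$$\hat m_1+\Big\{\frac{\psi|\hat c_1|}{(1-\psi)|\lambda|}\Big\}^{1/2}.$$
Put $\eta=\|\hat M-M(\vartheta)\|_\infty$. Lemma 1 gives $|\hat a-a|\le\eta+(2\varepsilon\eta/\lambda_0)^{1/2}$. By (5), the estimator $-2\log\hat a$ has $L_4$ error at most $Cn^{-1/2}+C\varepsilon(n\varepsilon^2\lambda_0^2)^{-1/4}$. Using it or $\hat\sigma^2_{\sf I}$, whichever has the smaller bound, gives the upper bound for the variance.

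For the lower bound, repeat the construction in Theorem 1 with the given matrix $\mathcal A$ in both models, so that $\psi'=\psi=\varepsilon$. Define $v$ with the exponent $-1/4$. The first bound in (9), together with (10) and (13), remains valid for either sign of $\lambda$. Since $p_i-p_i'=R+u_iD-u_i'D'$, the bound (14) becomes
$$\mathrm{KL}\le Cn\varepsilon^2(e^{-c/v}+\lambda_0^2v^4),$$
which is again at most $1/8$ for small $c_*$.

The new rate still exceeds $n^{-1/2}$ by a power of $n$ when $\varepsilon\ge n^{-\beta}$. The proof of Theorem 2 therefore transfers both bounds to the regret. ∎
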